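\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\C}{\mathcal{C}}

\title[Dividends under delays of arbitrary length]{Optimal Dividends under Fixed Costs and Implementation Delays of Arbitrary Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We solve the dividend problem with fixed costs and an implementation delay over all strategies with nonnegative dividends and at most one pending request. The reserve is a diffusion with a regular ruin boundary and $C^1$ coefficients of linear growth, whose asymptotic growth rate is below the discount rate $\alpha$. If the drift satisfies $\mu'\le\alpha$, a threshold strategy is optimal for every constant delay, and also when independent exponential stages are added to the delay. The drift condition is necessary if this is to hold for all ruin levels, terminal values, costs and delays. Under the same condition, and for every delay distribution, it is optimal to pay down to a single level. When the cost is the same at every execution, the value is strictly unimodal in that level. This settles, for nonnegative dividends, a question of Bayraktar and Egami. We also show that the optimal trigger can lie below the post-dividend level, and that threshold strategies can fail to be optimal for a Brownian reserve with a ruin penalty and a log-concave delay.
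\end{abstract}

\maketitle

\section{Introduction}

In this paper we determine the optimal dividend policy of a firm whose payments need approval. The firm makes a request and waits, and during the wait it can be ruined. When the delay ends, it chooses the amount and pays a fixed cost. Bayraktar and Egami \cite{BE} posed this problem for a constant delay and four models of the reserve. They optimized over the strategies that make a request when the reserve reaches a level $b$ and then reset it to a level $a<b$. This leaves two questions. The first is whether any threshold rule is optimal among all strategies. The second, which they state as an open problem, is whether the value is concave or unimodal in $a$, as their computations suggest.

We answer both when dividends are required to be nonnegative. (In \cite{BE} the reserve is reset to $a$ even if it has fallen below $a$ during the delay, which amounts to a negative dividend.) Under the regularity and growth conditions of Section 2, our results are as follows.
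\begin{enumerate}
\item If $\mu'\le\alpha$, a threshold strategy is optimal among all strategies whenever the delay is a constant plus finitely many independent exponential times (Theorem \ref{main}). There is no restriction on the length of the delay or the size of the costs. The four models of \cite{BE} are covered, geometric Brownian motion provided its growth rate is below $\alpha$.
\item If $\mu'\le\alpha$, then for every delay distribution it is optimal to pay down to a single level $a^*$. A solvency floor $a_-$ replaces this level by $\max(a^*,a_-)$. When the cost is the same at every execution, as in \cite{BE}, the value of a prescribed level is strictly unimodal (Theorem \ref{uni}).
\item The condition $\mu'\le\alpha$ is necessary for (1) to hold for all ruin levels and terminal values (Proposition \ref{nec}). Statement (1) is false for general log-concave delays, even for Brownian motion with a ruin penalty (Theorem \ref{counter}).
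\end{enumerate}

Without delay, the fixed cost problem was solved for Brownian motion in \cite{JS}, and under $\mu'\le\alpha$ by Paulsen \cite{Pa}. This condition comes from the frictionless problem of Shreve, Lehoczky and Gaver \cite{SLG}. Bai and Paulsen \cite{BP} showed that simple barriers can fail without it, and solvency constraints are treated in \cite{BHP}. For impulse control with delay, \cite{BrP,HH,OS} give dynamic programming and existence results, and \cite{BE0} optimizes over threshold rules. Structural results are known for Poisson payment dates \cite{ALW}, and for a Brownian reserve with delayed recapitalization and instantaneous dividends \cite{PK,CM}.

The main difficulty is that the optimal trigger $b$ can lie below $a$ (Proposition \ref{below}). The payoff at the end of the delay then contains a piece of the value function for which there is no formula, so we have no explicit candidate to verify. We argue directly on the value function in two steps. A coupling shows that the loss relative to the frictionless problem increases with the reserve, and this determines the payments. We then use the concavity characterization of Dayanik and Karatzas \cite{DK}, as \cite{BE} does. A gap in the request region would give a line touching the transformed reward at two separate points. The $3\times3$ determinants of Karlin and McGregor \cite{KM} exclude this. The use of total positivity to obtain simple policies goes back to Karlin's work on inventories in \cite{AKS}.

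Section 2 states the problem, and Section 3 characterizes the value function. Section 4 proves the main results and checks their assumptions. Section 5 contains the examples and counterexamples.

\section{Statement of the Problem}

Let $W$ be a Brownian motion. The uncontrolled reserve solves
\[
dX^0_t=\mu(X^0_t)\,dt+\sigma(X^0_t)\,dW_t,\qquad X^0_0=x\ge0,
\]
and is absorbed at $0$. Fix a discount rate $\alpha>0$ and put
\[
Lf=\tfrac12\sigma^2f''+\mu f'-\alpha f,\qquad m(x)=\mu(x)-\alpha x .
\]
We assume (A) throughout, and (B) everywhere except in Proposition \ref{nec}.
\begin{itemize}
\item[(A)] $\mu\in C^1[0,\infty)$, $\sigma\in C^1(0,\infty)$, and $\sigma>0$ on $(0,\infty)$. The boundary $0$ is regular, that is, the scale and speed measures are finite near it. Moreover $|\mu(x)|+\sigma(x)\le C(1+x)$ and $\limsup_{x\to\infty}\mu(x)/x<\alpha$.
\item[(B)] $\mu'\le\alpha$.
\end{itemize}
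Thus $m(x)\to-\infty$ as $x\to\infty$, and (B) says that $m$ is nonincreasing.

The delays $D_1,D_2,\dots$ are independent copies of a random variable $D$ with values in $(0,\infty)$, and are independent of $W$. Let $\mathbb F^i$ be the augmented Brownian filtration enlarged by $D_1,\dots,D_i$. A \emph{strategy} $\nu$ consists of request times $T_i$ and dividends $\xi_i$. The $i$-th request is executed at $S_i=T_i+D_i$. We require that $T_i$ be an $\mathbb F^{i-1}$-stopping time with $S_{i-1}\le T_i\le\infty$, where $S_0=0$, and that $\xi_i\in[0,X_{S_i-}]$ be $\mathcal F^i_{S_i}$-measurable. The controlled reserve $X$ follows the equation of $X^0$ between executions, jumps down by $\xi_i$ at $S_i$, and is absorbed at the time $\tau_0$ at which it reaches $0$. The payoff is
\[
J^\nu(x)=\E^x\Big[\sum_{i:\,S_i<\infty,\ X_{S_i-}>0}e^{-\alpha S_i}\big(\xi_i-\lambda-\lambda'1_{\{\xi_i>0\}}\big)-Pe^{-\alpha\tau_0}\Big].
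\]
Here $P\in\R$ is a ruin penalty, $\lambda\ge0$ is charged at every execution, and $\lambda'\ge0$ is charged only if a dividend is paid. The costs in \cite{BE} correspond to $\lambda'=0$. A strategy, given as a feedback rule, is \emph{optimal} if it maximizes $J^\nu(x)$ for every $x$.

The \emph{threshold strategy} $(a,b,c)$, where $0\le a\le c$ and $b\ge0$, acts as follows. Whenever no request is pending, it makes one as soon as $X\ge b$. At execution it pays $X-a$ if $X>c$, and nothing otherwise. We call $a$ the \emph{target} and $b$ the \emph{trigger}, and we write $(a,b)$ when $c=a$. We do not require $a<b$.

We also allow a constraint. A \emph{corridor} is a nonempty closed interval $I\subset[0,\infty)$ with endpoints $a_-\le a_+\le\infty$. When $\lambda'>0$ we consider only $a_+=\infty$. A strategy respects $I$ if
\[
X_{S_i}\in Z(X_{S_i-}),\qquad Z(y)=[a_-\wedge y,\ a_+\wedge y].
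\]
Let $V_I$ be the supremum of $J^\nu$ over these strategies. The unconstrained problem is $I=[0,\infty)$, a solvency floor is $I=[a_-,\infty)$, and a prescribed target is $I=\{a\}$. We write $V$ for $V_I$ when $I$ is fixed.

\section{Characterization of the Value Function}

\subsection{Preliminaries}
By (A) there are $p>1$, $\alpha'\in(0,\alpha)$ and $C'>0$ such that $(L+\alpha)(1+x)^p\le\alpha'(1+x)^p+C'$. Dividends only lower the reserve, so $e^{-\alpha't}((1+X_t)^p+C'/\alpha')$ is a supermartingale under every strategy. The maximal inequality gives
\begin{equation}\label{mom}
\E^x\Big[\sup_{t\ge0}e^{-\alpha't/p}X_t\Big]<\infty .
\end{equation}
This justifies the passages to the limit below for functions of linear growth. Discounted quantities are zero at time $\infty$.

A function is \emph{harmonic} if it solves $Lh=0$. Let $\psi$ and $\varphi$ be the increasing and the decreasing positive harmonic functions with $\psi(0)=0$ and $\varphi(x)=\E^x[e^{-\alpha\tau_0}]$, and put $F=\psi/\varphi$. The supermartingale above shows that $\psi(x)/x\to\infty$. For $f\in C^2$, the second derivative of $(f/\varphi)\circ F^{-1}$ has the sign of $Lf$; see \cite{DK}.

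The delay enters through the kernel
\[
Kf(x)=\E^x\big[e^{-\alpha(D\wedge\tau_0)}f(X^0_{D})\big],\qquad x\ge0 .
\]
We use two standard properties of regular diffusions \cite{IM}. For $x>0$, the measure $K(x,\cdot)$ charges every open subinterval of $(0,\infty)$. Also, $Kf$ is continuous on $[0,\infty)$ for bounded Borel $f$, and hence, by the $p$-th moment bound, for Borel $f$ of linear growth.

Since the coefficients grow at most linearly, $\infty$ is a natural boundary. Therefore $e^{-\alpha t}\psi(X^0_t)$ is a true martingale \cite[Theorem 1]{UZ}. As $\varphi$ is bounded, we get
\begin{equation}\label{Kh}
Kh=h\quad\text{for every harmonic }h .
\end{equation}

\subsection{The frictionless problem}
The next lemma is the construction of \cite{SLG}. We include the proof because $\sigma$ may vanish at $0$.

\begin{lemma}\label{Phi}
There are $x^*\ge0$ and $\Phi\in C[0,\infty)\cap C^2(0,\infty)$ with $\Phi(0)=-P$ and the following properties.
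\begin{enumerate}
\item The function $k(x)=\Phi(x)-x$ is nondecreasing, and is constant on $[x^*,\infty)$. If $x^*>0$, this constant is $m(x^*)/\alpha$.
\item The function $\ell=-L\Phi$, with $\ell(0)=0$, is nondecreasing on $[0,\infty)$. On $(x^*,\infty)$ it equals $-m$ plus a constant.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\mu(0)+\alpha P\le0$, take $x^*=0$ and $\Phi(x)=x-P$.

Otherwise, for $y>0$ let $h_y$ be harmonic with $h_y(y)=\mu(y)/\alpha$ and $h_y'(y)=1$. Then $h_y''(y)=0$. With $s'$ denoting the scale density,
\[
\big(\sigma^2h_y''/(2s')\big)'=(\alpha-\mu')h_y'/s' .
\]
Moving to the left from $y$, we thus have $h_y''\le0$ as long as $h_y'>0$. Hence $h_y'\ge1$ on $(0,y]$, and $h_y(0)\le m(y)/\alpha\to-\infty$ as $y\to\infty$. On the other hand,
\[
h_y(0)=\frac{\mu(y)/\alpha-\psi(y)/\psi'(y)}{\varphi(y)-\psi(y)\varphi'(y)/\psi'(y)} .
\]
The ratio $\varphi'/\psi'$ is bounded near the regular boundary $0$. Also $\liminf_{y\downarrow0}\psi/\psi'=0$, because $\log\psi(0+)=-\infty$. So $h_y(0)\to\mu(0)/\alpha>-P$ along a sequence $y\downarrow0$. Choose $x^*$ with $h_{x^*}(0)=-P$. Let $\Phi=h_{x^*}$ on $[0,x^*]$, continued with slope one.
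\end{proof}

\subsection{The fixed point equation}
Let $\C$ be the set of continuous $f$ on $[0,\infty)$ such that $f(0)=-P$ and $\Phi-f$ is nondecreasing. For $f\in\C$ put $Mf(0)=-P$ and
\begin{align*}
Mf(y)&=\max_{z\in Z(y)}\big\{y-z+f(z)-\lambda-\lambda'1_{\{z<y\}}\big\},\qquad y>0,\\
\T f(x)&=\sup_\tau\E^x\big[e^{-\alpha(\tau\wedge\tau_0)}KMf(X^0_{\tau\wedge\tau_0})\big].
\end{align*}
The function $Mf(y)-y$ is bounded: above because $f(z)-z\le k(x^*)$, and below because $z=a_-\wedge y$ is allowed.

The reward $KMf+P\varphi$ is therefore continuous, vanishes at $0$, and is $o(\psi)$ at infinity. Its optimal stopping value is $\T f+P\varphi$. By \cite[Section 5.1]{DK} we have the following facts.
\begin{itemize}
\item $\T f$ is continuous, and $e^{-\alpha(t\wedge\tau_0)}\T f(X^0_t)$ is a supermartingale.
\item The first entry into $\{\T f=KMf\}$ is an optimal stopping time.
\item $(\T f/\varphi)\circ F^{-1}$ is concave, and $\T f$ is harmonic on $\{\T f>KMf\}$.
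\end{itemize}

\begin{proposition}\label{fix}
For every delay distribution and every corridor, $V$ is the unique fixed point of $\T$ in $\C$. Put
\[
G=KMV,\qquad \Gamma=\{x>0:V(x)=G(x)\},\qquad U=\Phi-V .
\]
It is optimal to make a request on entering $\Gamma$ and, at execution, to move to a maximizer in $MV$. The set $\Gamma$ is unbounded. The loss $U$ is strictly increasing and tends to infinity.
\end{proposition}

\begin{proof}
\emph{The map $\T$ preserves $\C$.} For $y>0$,
\begin{equation}\label{lossM}
(\Phi-Mf)(y)=\lambda+\min_{z\in Z(y)}\big\{(\Phi-f)(z)+k(y)-k(z)+\lambda'1_{\{z<y\}}\big\}\ge0 .
\end{equation}
Let $0<y<y'$ and $z\in Z(y')$. Then $z\wedge y\in Z(y)$, and replacing $(y',z)$ by $(y,z\wedge y)$ does not increase the expression in braces. So $\Phi-Mf$ is nondecreasing on $[0,\infty)$ and vanishes at $0$. Dynkin's formula for $\Phi$ gives
\begin{equation}\label{lossT}
(\Phi-\T f)(x)=\inf_\tau\E^x\Big[\int_0^{\tau+D}e^{-\alpha t}\ell(X^0_t)\,dt+e^{-\alpha(\tau+D)}(\Phi-Mf)(X^0_{\tau+D})\Big].
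\end{equation}
Start two solutions from $x<x'$ with the same $W$, and use the same $\tau$ and $D$ for both. The solutions stay ordered, so the right side is nondecreasing in $x$. Hence $\T f\in\C$. Keeping only the part of the integral up to time $D$ in this comparison, we obtain more:
\begin{equation}\label{strict}
(\Phi-\T f)(x')-(\Phi-\T f)(x)\ge R(x')-R(x),\qquad R(x)=\E^x\int_0^De^{-\alpha t}\ell(X^0_t)\,dt .
\end{equation}

\emph{Fixed point.} Let $\kappa=\E[e^{-\alpha D}]<1$. In the supremum norm,
\[
\|\T f-\T\tilde f\|\le\kappa\|Mf-M\tilde f\|\le\kappa\|f-\tilde f\|,
\]
and the middle term is always finite. So the iterates $\T^n\Phi$ converge uniformly to the unique fixed point $f\in\C$. It satisfies $-|P|\le f\le\Phi$.

\emph{Verification.} For a given strategy, let $Y_n$ be the sum of the first $n$ discounted net dividends and $e^{-\alpha(S_n\wedge\tau_0)}f(X_{S_n\wedge\tau_0})$. Use the definition of $M$ at $S_{n+1}$, that of $K$ between $T_{n+1}$ and $S_{n+1}$, and $f=\T f$ between $S_n$ and $T_{n+1}$. This gives $\E^xY_{n+1}\le\E^xY_n$, with equality for the strategy in the statement, formed with $f$ in place of $V$. We have $S_n\to\infty$ and $\sum_i\E[e^{-\alpha S_i}]<\infty$. Together with \eqref{mom} this gives $\E^xY_n\to J^\nu(x)$. Hence $V=f$, and that strategy is optimal.

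\emph{The remaining claims.} As $x\to\infty$, the minimum of $X^0$ over $[0,D]$ tends to infinity in probability. So $G(x)\to\infty$ and $R(x)\to\infty$. If $\Gamma$ were bounded, $V$ would be bounded, which contradicts $V\ge G$.

The two ordered solutions cannot meet in $(0,\infty)$, since the coefficients are locally Lipschitz there. The function $\ell$ is strictly increasing on some open interval, in which the upper solution spends a positive expected time before $D$. Thus $R$ is strictly increasing, and \eqref{strict} gives the claims about $U$.
\end{proof}

\section{Optimality of Threshold Strategies}

\subsection{The main result}
We call the delay \emph{staged} if it is the sum of a constant $\Delta\ge0$ and finitely many independent exponential times. Every positive constant delay is staged. We show in Section 4.3 that staged delays satisfy the following condition, total positivity of order three.
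\begin{itemize}
\item[(C)] Let $n\le3$ and $0\le x_1<\dots<x_n$. Let $w_1,\dots,w_n\ge0$ be Borel functions with $Kw_j$ finite, such that $\{w_i>0\}$ lies to the left of $\{w_j>0\}$ whenever $i<j$. Then $\det[Kw_j(x_i)]\ge0$.
\end{itemize}

\begin{theorem}\label{main}
Assume (A) and (B). Let $P\in\R$ and $\lambda,\lambda'\ge0$, and fix a corridor.
\begin{enumerate}
\item For every delay distribution there are $0\le a\le c<\infty$ such that the following rule is optimal: make a request on entering $\Gamma$, and at execution pay down to $a$ if and only if the reserve exceeds $c$. If $\lambda'=0$, then $c=a$.
\item If the delay is staged, or more generally if (C) holds, then $\Gamma=[b,\infty)\cap(0,\infty)$ for some $b\in[0,\infty)$. Hence the threshold strategy $(a,b,c)$ is optimal among all strategies that respect the corridor.
\end{enumerate}
\end{theorem}

The proof rests on three lemmas. The first holds for every delay distribution.

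\begin{lemma}\label{peak}
There is $\hat a\in[0,x^*]$ such that $V(x)-x$ increases strictly on $[0,\hat a]$ and decreases strictly to $-\infty$ on $[\hat a,\infty)$. Let $a$ be the point of $I$ nearest to $\hat a$. Put $c=a$ if $\lambda'=0$. Otherwise let $c>a$ solve $V(c)-c=V(a)-a-\lambda'$. Then
\begin{equation}\label{MV}
MV(y)=\begin{cases}V(y)-\lambda,&0<y\le c,\\ y-a+V(a)-\lambda-\lambda',&y>c.\end{cases}
\end{equation}
\end{lemma}

\begin{proof}
We have $V(x)-x=k(x)-U(x)$. On $[x^*,\infty)$ the function $k$ is constant, so $V(x)-x$ decreases strictly to $-\infty$ by Proposition \ref{fix}.

Now let $0\le x_1<x_2<x_3\le x^*$ and $\gamma=\min\{V(x_1)-x_1,\,V(x_3)-x_3\}$. Since $U(x_3)>0$, we have $\gamma<k(x^*)=m(x^*)/\alpha$. Hence $L(x+\gamma)=m-\alpha\gamma>0$ on $(0,x^*)$. If $\tau$ is the exit time from $(x_1,x_3)$, then
\[
V(x_2)\ge\E^{x_2}[e^{-\alpha\tau}V(X^0_\tau)]\ge\E^{x_2}[e^{-\alpha\tau}(X^0_\tau+\gamma)]>x_2+\gamma .
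\]
So $V(x)-x$ is strictly quasiconcave on $[0,x^*]$, which proves the first assertion.

It follows that $a\wedge y$ is the unique maximizer of $V(z)-z$ on $Z(y)$. This gives \eqref{MV} when $\lambda'=0$. When $\lambda'>0$ we have $a_+=\infty$, so $a\ge\hat a$ and $y\in Z(y)$. Comparing $z=a\wedge y$ with $z=y$ gives \eqref{MV} again.
\end{proof}

\begin{lemma}\label{sign}
Let $h$ be harmonic with $h\ge V$ on $[0,\infty)$, and let $w=MV-h$. Then $\{w>0\}$ is an interval, possibly empty, and $0<K|w|<\infty$ on $(0,\infty)$.
\end{lemma}

\begin{proof}
By \eqref{MV}, $w\le0$ on $[0,c]$ and $w(c+)\le0$. On $(c,\infty)$ the function $w$ is $C^2$, and $Lw$ equals $m$ plus a constant. So $Lw$ is nonincreasing there.

Suppose that $c<y_1<y_2<y_3$, with $w(y_1)>0$, $w(y_2)\le0$ and $w(y_3)>0$. By the mean value theorem, the slope of $(w/\varphi)\circ F^{-1}$ is positive, negative and positive at three successive points. Thus $Lw$ is negative at one point and positive at a later one, a contradiction.

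Since $Lw\to-\infty$, the function $w$ is nonzero on some open interval, so $K|w|>0$. Finiteness follows from \eqref{mom} and \eqref{Kh}.
\end{proof}

\begin{lemma}\label{three}
Assume (C), and let $w$ be as in Lemma \ref{sign}. If $0<x_1<x_2<x_3$ and $Kw(x_1)=Kw(x_3)=0$, then $Kw(x_2)\ge0$.
\end{lemma}

\begin{proof}
The interval $\{w>0\}$ is nonempty, for otherwise $Kw(x_1)<0$. Write $w=w_2-w_1-w_3$, where $w_2=w^+$, and $w_1,w_3$ are the parts of $w^-$ to the left and to the right of this interval. By (C), all minors of $A=[Kw_j(x_i)]$ are nonnegative. No row of $A$ is zero.

Suppose that $Kw(x_2)=-\eta<0$. Subtracting the first and third columns from the second gives
\[
\det A=-\eta\,(A_{11}A_{33}-A_{13}A_{31}).
\]
Both $\det A$ and the bracket are nonnegative, so the bracket is zero. In rows 1 and 3 the middle entry is the sum of the other two. Hence row 3 is a positive multiple of row 1. Each $2\times2$ minor of rows $2,3$ is then a negative multiple of the corresponding minor of rows $1,2$. So all these minors vanish, and row 2 is also a multiple of row 1. This gives $\eta=0$, a contradiction.
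\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Part (1) follows from Proposition \ref{fix} and Lemma \ref{peak}.

For (2), recall that $\Gamma$ is unbounded and closed in $(0,\infty)$. If it is not an interval, there are $x_1<x_3$ in $\Gamma$ with $V>G$ on $(x_1,x_3)$. On $[x_1,x_3]$ the function $V$ agrees with a harmonic function $h$. The function $(V/\varphi)\circ F^{-1}$ is concave and $(h/\varphi)\circ F^{-1}$ is affine, so $h\ge V$ on all of $[0,\infty)$. Put $w=MV-h$. By \eqref{Kh}, $Kw=G-h$. This function vanishes at $x_1$ and $x_3$ and is negative between them, which contradicts Lemma \ref{three}.
\end{proof}

\subsection{Finding the optimal control}
The algorithm of \cite{BE} fixes $a$, optimizes over $b$, and then searches over $a$. With nonnegative dividends, $\lambda'=0$ and (C), Theorem \ref{main} for $I=\{a\}$ shows that the inner optimization yields
\[
v_a:=V_{\{a\}}=\max_{b\ge0}J^{(a,b)} ,
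\]
with one trigger $b(a)$ for all initial reserves. The next theorem shows that the outer search has only one local maximum. Let $a^*$ be the target of the unconstrained problem.

\begin{theorem}\label{uni}
Assume (A) and (B), and let the delay distribution be arbitrary.
\begin{enumerate}
\item For every corridor $I$, the target in Theorem \ref{main} is the point of $I$ nearest to $a^*$. In particular, under a solvency floor $a_-$ it is $\max(a^*,a_-)$.
\item Let $\lambda'=0$ and $x>0$. Then $a\mapsto V_{\{a\}}(x)$ is strictly increasing on $[0,a^*]$ and strictly decreasing on $[a^*,\infty)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $\hat a_I$ for the maximizer of $V_I(x)-x$, and let $V^*=V_{[0,\infty)}$. Formula \eqref{MV} depends on the corridor only through $a$. By uniqueness of the fixed point,
\begin{equation}\label{same}
V_I=V_{I'}\quad\text{if $\hat a_I$ has the same nearest point in $I$ and in $I'$.}
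\end{equation}

(1) If $a^*\in I$ or $\hat a_I\in I$, then \eqref{same} gives $V_I=V^*$, and we are done. So suppose that both points lie outside $I$. We must show that they lie on the same side of it, which is automatic when $a_+=\infty$. If $a^*<a_-$ and $\hat a_I>a_+$, then \eqref{same} gives $V_I=V_{[0,a_+]}=V^*$. If $a^*>a_+$ and $\hat a_I<a_-$, it gives $V_I=V_{[a_-,\infty)}=V^*$. In either case $\hat a_I=a^*$, a contradiction.

(2) Let $a'\ne a$ lie between $a$ and $a^*$, possibly with $a'=a^*$. Let $I$ have endpoints $a$ and $a'$. By (1) and \eqref{same}, $V_{\{a'\}}=V_I\ge V_{\{a\}}$. Indicating the corridor by a subscript, we have
\[
M_{\{a\}}V_{\{a\}}\le M_{\{a\}}V_I\le M_IV_I .
\]
By Lemma \ref{peak}, the second inequality is strict on $(a\vee a',\infty)$. Hence $G_{\{a\}}<G_I\le V_I$ on $(0,\infty)$. Let $\tau$ be the entry time into $\Gamma_{\{a\}}\cup\{0\}$. With positive probability $\tau<\tau_0$, so
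\[
V_{\{a\}}(x)=\E^x[e^{-\alpha\tau}G_{\{a\}}(X^0_\tau)]<\E^x[e^{-\alpha\tau}V_I(X^0_\tau)]\le V_I(x). \qedhere
\]
\end{proof}

\begin{remark}
The open problem in \cite[Section 5]{BE} concerns the slope $\beta(a)$ defined by $v_a=\beta(a)\psi-P\varphi$ below the trigger. In our setting $\beta(a)=\lim_{x\downarrow0}(v_a+P\varphi)(x)/\psi(x)$. By Theorem \ref{uni}, $\beta$ is nondecreasing on $[0,a^*]$ and nonincreasing on $[a^*,\infty)$, strictly so wherever $b(a)>0$.

However, $\beta$ is not concave on $[0,\infty)$. No dividend is paid before the reserve reaches $a$, and $\Phi$ bounds the value of every dividend stream. So $0<\beta(a)\le(\Phi(a)+P\varphi(a))/\psi(a)$, and this bound tends to $0$ as $a\to\infty$. These statements are for nonnegative dividends. We make no claim about the variant that also resets the reserve upwards.
\end{remark}

\subsection{Which models satisfy the assumptions?}
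Brownian motion with drift and the Ornstein--Uhlenbeck process with $\mu(x)=-\rho x$, $\rho>0$, clearly satisfy (A) and (B). The square-root process of \cite{BE} has $\mu(x)=1-2\rho x$ and $\sigma(x)=2\sqrt x$. Its scale and speed densities are of order $x^{-1/2}$ at $0$, so it satisfies them too. Geometric Brownian motion with ruin level $d>0$ satisfies them after a shift by $d$, provided its growth rate is below $\alpha$.

We now check (C) for staged delays. Kill $X^0$ at rate $\alpha$ while it is in $(0,\infty)$. Then $K$ is the transition kernel of the killed process at the independent time $D$.

For constant $D$ we use the theorem of Karlin and McGregor \cite{KM} on strong Markov processes with continuous paths. Its proof, by switching paths at their first meeting, is unaffected by killing. For ordered points $x_i$ and ordered Borel sets $B_j$, it states that $\det[K(x_i,B_j)]$ is the probability that independent copies started at the $x_i$ are alive and in the respective sets $B_i$ at time $D$, without having met. In particular the determinant is nonnegative.

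Let $D$ be exponential with rate $\theta$, and let $\tilde\psi,\tilde\varphi$ be the analogues of $\psi,\varphi$ for the discount rate $\alpha+\theta$. On $(0,\infty)$ the density of $K$ with respect to the speed measure is a constant times $\tilde\psi(x\wedge y)\tilde\varphi(x\vee y)$. Since $\tilde\psi/\tilde\varphi$ is increasing, all minors of this Green kernel are nonnegative \cite[Chapter 3]{Ka}. The atom $K(x,\{0\})=\tilde\varphi(x)$ is the limit as $y\downarrow0$ of positive multiples of the column with index $y$. So it can be added as a leftmost column. The row $x=0$ is obtained by continuity.

Finally, adding independent delays composes their kernels. Composition preserves nonnegativity of minors by the Cauchy--Binet formula.

\section{Examples and Counterexamples}

In this section there is no constraint, so $I=[0,\infty)$.

\subsection{The trigger can lie below the target}
By Lemma \ref{peak}, $a^*>0$ if and only if $V(x)>x-P$ for some $x$. With zero costs this holds, for example, if $\mu(0)+\alpha P>0$ and the delay is a small constant. Indeed, the firm can wait until the reserve leaves an interval on which $L(x-P)>0$, and then request a payment of everything.

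\begin{proposition}\label{below}
Let the delay be constant and $\lambda'=0$. Suppose that $a^*>0$ when $\lambda=0$. Then, for all sufficiently small $\lambda\ge0$, every optimal strategy $(a,b)$ has $b<a$.
\end{proposition}

\begin{proof}
An optimal $(a,b)$ has $a=a^*$ by Theorem \ref{uni}, and $V$ is harmonic on $(0,b)$. As $\lambda\to0$, the function $V$ converges uniformly, and hence $a^*$ converges. So it suffices to show that, for $\lambda=0$, the function $V$ is not harmonic on $(0,a^*)$.

Suppose that it agrees there with a harmonic $h$. Then $h\ge V$. With $b$ from Theorem \ref{main} and $x_2=a^*\vee b$, we have $G(x_2)=V(x_2)=h(x_2)$. Since $G$ is $C^1$ on $(0,\infty)$, so is $V$, by the concavity property. Hence $h'(a^*)=1$.

The function $w=MV-h$ vanishes on $[0,a^*]$, and $w'(a^*)=0$. Also
\[
Lw(a^*+)=m(a^*)-\alpha(V(a^*)-a^*)>0,
\]
as in the proof of Lemma \ref{peak}. So the interval $\{w>0\}$ starts at $a^*$, and $\{w<0\}$ lies to its right. Moreover $Kw^+(x_2)=Kw^-(x_2)>0$.

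Take $0<x_1<x_2$. With positive probability, two independent copies of $X^0$ started at these points end in $\{w>0\}$ and $\{w<0\}$ without meeting. By the Karlin--McGregor theorem,
\[
Kw^+(x_1)Kw^-(x_2)>Kw^-(x_1)Kw^+(x_2).
\]
Thus $G(x_1)-h(x_1)=Kw(x_1)>0$, which contradicts $G\le V\le h$.
\end{proof}

In this regime the firm makes a new request immediately after each dividend.

\subsection{The drift condition is necessary}
Moving the ruin level to $d>0$ replaces the coefficients by $\mu(\cdot+d)$ and $\sigma(\cdot+d)$. This preserves (A) and (B), so Theorem \ref{main} holds for every ruin level. Here is the converse.

\begin{proposition}\label{nec}
Assume (A), and suppose that (B) fails. Then there are a ruin level, a value $P\in\R$ and a constant delay for which, with $\lambda=\lambda'=0$, no threshold strategy is optimal.
\end{proposition}

\begin{proof}
After moving the ruin level, we may assume that $\mu'(0)>\alpha$. Then $m$ attains its maximum at some $\bar x>0$, and $m(\bar x)>m(0)$. Choose $\eta,\theta>0$ such that $m\le m(\bar x)-2\theta$ on $[0,2\eta]$. Let $\tau$ be the exit time of $X^0$ from $(0,\eta)$, and choose
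\[
0<\varepsilon<\theta\,\E^{\eta/2}[1-e^{-\alpha\tau}] .
\]
Choose $P$ so that $q=m+\alpha P$ has maximum $\varepsilon$. Then $q\le-\theta$ on $[0,2\eta]$. By It\^o's formula, every strategy satisfies
\begin{equation}\label{q}
J^\nu(x)-x+P=\E^x\int_0^{\tau_0}e^{-\alpha t}q(X_t)\,dt .
\end{equation}

Let $H_\Delta(x)$ be the supremum of \eqref{q} when the delay is $\Delta$. Requesting at once and paying everything gives $\liminf_{\Delta\to0}H_\Delta(\eta/2)\ge0$. Doing so on leaving a small interval around $\bar x$, on which $q>0$, gives $\liminf_{\Delta\to0}H_\Delta(\bar x)>0$.

Suppose that for each $\Delta$ some threshold strategy $(a,b,c)$ is optimal. If $b\vee c\ge\eta$, no dividend is paid before $\tau$, and
\[
\alpha H_\Delta(\eta/2)\le\varepsilon-\theta\,\E^{\eta/2}[1-e^{-\alpha\tau}]<0 .
\]
This bound does not depend on $\Delta$, so $b\vee c<\eta$ for all small $\Delta$.

The reserve is then at most $\eta$ at some moment of every time interval $[t-\Delta,t]$. So $X_t>2\eta$ requires an upcrossing of $[\eta,2\eta]$ within that interval. The coefficients are bounded on $[\eta,2\eta]$ and all jumps are downward. Hence, for each $t>0$, the probability that $X_t>2\eta$ tends to $0$ with $\Delta$. By \eqref{q}, $\limsup_{\Delta\to0}H_\Delta(\bar x)\le0$, a contradiction.
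\end{proof}

\subsection{Log-concavity of the delay is not enough}
Every nonconstant staged delay has a log-concave density. Theorem \ref{main}(2) does not extend to all such densities.

\begin{theorem}\label{counter}
Let $\mu=0$, $\sigma=\sqrt2$, $\alpha=1$ and $\lambda'=0$. There are $P>0$, $\lambda>0$ and a delay with a log-concave density for which no threshold strategy is optimal.
\end{theorem}

\begin{proof}
If a threshold strategy is optimal, then $V$ is harmonic below its trigger and $V=G$ above it. So if the theorem is false, then for all $P,\lambda>0$ and all log-concave delays,
\begin{equation}\label{T}
V(y_1)>G(y_1)\quad\Longrightarrow\quad V\text{ is harmonic to the left of }y_1 .
\end{equation}
We pass to a problem on the whole line and contradict \eqref{T} there.

\smallskip
\emph{Step 1: removing ruin and costs.} Here $Lf=f''-f$. Let $P=\sinh N$, so that $x^*=N$, and use the coordinate $y=x-N$. Ruin occurs at $-N$. We have $\Phi(y)=\sinh y$ for $y\le0$, $\Phi(y)=y$ for $y\ge0$, and $\ell(y)=y^+$. Extend $U$ by zero to the left of $-N$. Never making a request shows that $0\le U(y)\le e^y/2$.

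The function $U$ is the fixed point of the map given by \eqref{lossM} and \eqref{lossT}. On nondecreasing functions this map depends only on the values on $(-\infty,0]$, and it is a $\kappa$-contraction in the supremum norm on that half-line.

Compare the maps for $(N,\lambda)$ and $(\tilde N,\tilde\lambda)$, where $\tilde N>N$, at a nondecreasing function between $0$ and $e^y/2$. Restricting the minimum in \eqref{lossM} to $z\ge-N$ changes it by at most $e^{-N}/2$. The expected discounted cost incurred after hitting $-N$ is at most $e^{-N}+\tilde\lambda$, because $e^y$ is harmonic. So the two maps differ by $O(e^{-N}+\lambda+\tilde\lambda)$.

It follows that $V$, $G$ and $g=MV$ converge locally uniformly as $N\to\infty$ and $\lambda\to0$. From now on these letters denote the limits. They satisfy \eqref{lossM} and \eqref{lossT} on $\R$, with no ruin and $\lambda=0$. They inherit \eqref{T} and the following properties.
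\begin{itemize}
\item $V\ge G=Kg$, where $K=\E[Q_D]$ and $Q_tf(y)=e^{-t}\E f(y+\sqrt2W_t)$.
\item $u=-LV$ is a nonnegative measure carried by $\{V=G\}$.
\item $V(y)-y$ is nondecreasing up to some point $a$ and nonincreasing after it. With $\gamma=V(a)-a$, we have $g=V$ on $(-\infty,a]$ and $g(y)=y+\gamma$ on $[a,\infty)$.
\item $0\le g-V\le\frac12e^y1_{\{y>a\}}$.
\end{itemize}
We can take $a\in[-2,0]$, because $\sinh a-a\ge\gamma\ge V(0)\ge-\frac12$.

The terminal cost $\Phi-g$ is bounded, monotone and continuous, hence uniformly continuous. The contraction argument therefore also gives continuity in the delay. Namely, if $\E|D^{(n)}-D|\to0$ under some coupling, then $g$ converges uniformly, and $V$ and $G$ converge locally uniformly.

\smallskip
\emph{Step 2: shifted exponential delays.} Let $D$ be $\delta\ge0$ plus an exponential time of rate $3$. Then $G\in C^2$ and $-LG=3(Q_\delta g-G)$. As in any one-dimensional obstacle problem with a $C^2$ obstacle, $V'$ is locally Lipschitz and $LV=LG$ almost everywhere on $\{V=G\}$. Since $Q_\delta V\le V$, we get
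\begin{equation}\label{u}
0\le u=3(Q_\delta g-V)1_{\{V=G\}}\le3Q_\delta(g-V).
\end{equation}
Also $V'(a)=1$, so $g\in C^1$. We claim that
\begin{equation}\label{I}
\Lambda_\delta:=\int_\R e^{-3y}Lg(y)\,dy=-\int_{-\infty}^ae^{-3y}u(y)\,dy-e^{-3a}\Big(\frac{a+\gamma}3+\frac19\Big)
\end{equation}
is positive for small $\delta$.

First let $\delta=0$. Then $LG\le0$, so $(V-G)''\ge V-G$ wherever $V>G$. The function $V-G$ lies between $0$ and $\Phi-G$, so it grows at most linearly. It must therefore vanish identically. By \eqref{u}, $LG=-u=0$ on $(-\infty,a)$. Now $K$ is convolution with $\frac34e^{-2|y|}$, and $LG=KLg$. Hence
\[
\int_a^\infty e^{-2y}(y+\gamma)\,dy=0,\qquad\text{that is,}\qquad a+\gamma=-\tfrac12 .
\]
In particular the maximizer $a$ is unique, and $\Lambda_0=e^{-3a}/18>0$.

As $\delta\to0$, the numbers $a$ and $\gamma$ converge to their values at $\delta=0$. The integral involving $u$ in \eqref{I} tends to $0$, by \eqref{u} and the bound on $g-V$. This proves the claim. Fix $\delta>0$ with $\Lambda_\delta>0$.

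\smallskip
\emph{Step 3: for this delay, $V(y_1)>G(y_1)$ at some point $y_1$.} Suppose that $V=G$ on $\R$. Since $\delta>0$, the function $G$ is a Gaussian convolution, so $u$ is real analytic. It is not identically zero, because $G(y)/y$ has a positive finite limit at $+\infty$. Hence $u$ is bounded away from zero on some interval $[y_2,y_3]$ with $y_3<a$. By \eqref{u},
\[
Q_\delta(g-V)\ge V-Q_\delta V=\int_0^\delta Q_tu\,dt .
\]
As $y\to-\infty$, the left side is $O(e^{-(a-y)^2/(4\delta)})$. Integrating only over $t\in[\delta-y^{-2},\delta]$ shows that the right side is at least a positive constant times $y^{-2}e^{-(y_3-y)^2/(4\delta)}$. Since $y_3<a$, this is a contradiction.

By \eqref{T}, $V$ equals a harmonic function $h$ on $(-\infty,y_1)$. The function $w=g-h$ vanishes to the left of $y_0=y_1\wedge(-2)$ and is $O(e^y)$ at $+\infty$. Integration by parts gives
\begin{equation}\label{pos}
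\int_\R e^{-3y}w(y)\,dy=\Lambda_\delta/8>0 .
\end{equation}

\smallskip
\emph{Step 4: changing the tail.} For $T>\delta$ consider the log-concave density
\[
n_T(t)=\mathrm{const}\cdot e^{-3t-5(t-T)^+}1_{\{t\ge\delta\}} ,
\]
and mark the corresponding objects by a subscript $T$. As $T\to\infty$ they converge to those of Step 3. So $V_T(y_1)>G_T(y_1)$ for large $T$. By \eqref{T}, $V_T$ equals a harmonic function $h_T$ on $(-\infty,y_1)$. The coefficients of $h_T$ in the basis $e^{\pm y}$ converge to those of $h$. Hence $w_T=g_T-h_T$ vanishes to the left of $y_0$, and by \eqref{pos},
\[
\int_\R e^{-3z}w_T(z)\,dz>0
\]
for large $T$. Fix such a $T$.

For $t\ge T$ we have $n_T(t)=C_Te^{-8t}$ with $C_T>0$. The operator $\int_0^\infty e^{-8t}Q_t\,dt$ is convolution with $\frac16e^{-3|y|}$. Therefore, for $y<y_0$,
\[
G_T(y)-V_T(y)=K_Tw_T(y)=\frac{C_T}6e^{3y}\int_\R e^{-3z}w_T(z)\,dz+\int_0^T\big(n_T(t)-C_Te^{-8t}\big)Q_tw_T(y)\,dt .
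\]
The last term is $O(e^{-y^2/(5T)})$ as $y\to-\infty$. So $G_T(y)>V_T(y)$ for very negative $y$, which contradicts $V_T\ge G_T$.
\end{proof}

\section{Conclusion}
Under (A) and $\mu'\le\alpha$, the two decisions of the firm respond differently to a delay. It is optimal to pay down to a single level, whatever the distribution of the delay. A single trigger for requests is optimal for constant and staged delays of any length, but need not be for other log-concave delays. We have not determined the exact class of delay distributions for which a single trigger is always optimal.

\end{document}
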